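\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\ve}{\varepsilon}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}

\title{Faster than Root-$n$ Composite Estimation for Quantile Regression Models with a Moving Kink Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Composite estimators for quantile regression kink models pool quantile levels that are assumed to share one kink point, and they change the variance by a constant factor. We show that pooling gains far more when this assumption fails. If the kink moves with the quantile level, the conditional density of the response jumps across the curve traced by the kink, although every quantile function is continuous. For coefficients of smoothness $s>3/2$ and a kink moving at speed $\ve$, we prove that the minimax rate for locating this curve is
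$\min\{n^{-1/2},(n\ve)^{-2/3},\ve(n\ve^3)^{-s/(s+1)}\}$.
It is attained by an explicit estimator that does not use $\ve$ and allows arbitrary dependence within subjects. A common kink is therefore the hardest case, the root-$n$ rate is beaten exactly when $\ve\gg n^{-1/4}$, and for fixed $\ve>0$ the rate is $n^{-2/3}$ or faster. We also find the semiparametric efficiency bound at a given level for independent observations, and composite estimators that come arbitrarily close to it. The bound has rank three for any number of covariates, and its entry for the kink point is proportional to the squared speed of the kink.
\end{abstract}

\section{Introduction}

In a kink model the regression function is continuous and its slope in one covariate changes at an unknown point. Li et al.\ (2011) introduced the model to quantile regression, Li et al.\ (2015) treated longitudinal data, and Zhong et al.\ (2022) and Wan et al.\ (2023) allowed several kinks. These papers fit each quantile level separately. As in mean regression (Hansen, 2017), the estimated kink is root-$n$ consistent and asymptotically normal. This is usually contrasted with the faster rates available when the regression function jumps.

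It is natural to ask how much can be gained by using many levels together. Zhang et al.\ (2017), for independent data, and Wan (2020), for longitudinal data, assumed that several levels share a kink point and minimized a sum of check losses. The rate remains root-$n$, and the assumption is restrictive. In the blood pressure study of Wan (2020), the estimated kink in body mass index rises from about 26 to 29 kg/m$^2$ between levels $0.3$ and $0.8$, and that paper closes by noting that levels with a common kink are hard to find. To our knowledge, the best possible accuracy when the kink varies with the level has not been determined.

We determine it for a kink model that holds on an interval of levels, and make four contributions. First, we show that a moving kink forces a discontinuity in the conditional density, so that the model is nonregular although each single level looks regular. Second, we use the discontinuity to estimate the curve traced by the kink faster than root-$n$. Third, we prove a matching lower bound for every speed of the kink, with no logarithmic gap. Fourth, we derive the semiparametric efficiency bound for the parameters at a given level and approach it with composite estimators. Their efficiency relative to the single-level estimator can be arbitrarily large.

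Several ingredients are classical. Density jumps yield fast rates in parametric models (Chernozhukov and Hong, 2004). An $s$-smooth edge in a planar image can be estimated at rate $n^{-s/(s+1)}$ by local polynomials (Korostelev and Tsybakov, 1993), and we borrow that device in one regime. In the other fast regime the quantile regression process supplies the local \emph{shape} of the edge, and the density jump supplies only its \emph{position}. This gives $n^{-2/3}$, which for $s<2$ is faster than either quantile regression or edge estimation alone. Our last stage is a one-step update of the kind used for linear quantile regression by Newey and Powell (1990) and, across levels, by Chen et al.\ (2017). Pooling for a common jump point was studied by Oka and Qu (2011) and Yu (2013). Egger and Wang (2025) let the kink depend on an observed covariate and obtained a rate slower than root-$n$.

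Section 2 presents the estimator and the minimax rates. Section 3 treats inference and efficiency at given levels, and Section 4 discusses limitations. All proofs are in the Appendix.

\section{Model and Asymptotic Property}
\subsection{Model setup and estimation}

Subject $i=1,\dots,N$ contributes observations $(Y_{ij},W_{ij})$, $j=1,\dots,n_i$, and $n=\sum_i n_i$. Here $W=(1,X,Z^\top)^\top$, where $X$ is the threshold covariate and $Z\in\mathbb R^q$, $q\ge0$. Let $F(y|w)$ and $Q(\tau|w)$ be the conditional distribution and quantile functions. For $\tau\in\cT=[\tau_L,\tau_U]\subset(0,1)$ we assume
\begin{equation}\label{model}
Q(\tau|w)=\alpha(\tau)+\beta_1(\tau)\{x-t(\tau)\}_-+\beta_2(\tau)\{x-t(\tau)\}_++z^\top\gamma(\tau),
\end{equation}
where $u_-=\min(u,0)$ and $u_+=\max(u,0)$. Levels outside $\cT$ are unrestricted. Put $\bar z=(1,z^\top)^\top$, $g=(\alpha,\gamma^\top)^\top$ and $\theta=(g^\top,\beta_1,\beta_2,t)^\top$. The two pieces of \eqref{model} are the planes
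\[
Q_l(\tau|w)=\bar z^\top g(\tau)+\beta_l(\tau)\{x-t(\tau)\}=w^\top a_l(\tau),\qquad l=1,2 .
\]
We write $F_l(\cdot|w)$ for the inverse of $Q_l(\cdot|w)$ and $f_l=1/\partial_\tau Q_l$.

We call $\tau\mapsto(t(\tau),g(\tau))$ the \emph{kink curve} and consider two targets. One is the usual kink point $t(\tau_0)$. The other is
\[
\kappa(y)=t\{\alpha^{-1}(y)\},
\]
the kink point of the quantile line that bends at height $y$ when $z=0$. The graph of $\kappa$ is the boundary between the two regimes in the $(x,y)$ plane. In the blood pressure example, it tells whether a person with given body mass index and blood pressure has passed the kink of her own quantile line. Under a common kink, both targets equal the common value.

Suppose that $t'\ne0$ and let $G=g\circ t^{-1}$. At $x=t(\tau)$ the two planes meet at height $y=\bar z^\top G(x)$, and differentiation in $\tau$ gives
\begin{equation}\label{jump}
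1/f_1-1/f_2=\{\beta_2(\tau)-\beta_1(\tau)\}\,t'(\tau).
\end{equation}
Thus the conditional density jumps at $y=\bar z^\top G(x)$. In particular, a Lipschitz conditional density, as assumed by Wan (2020), rules out a moving kink once the model holds on an interval of levels.

The estimator locates this jump. Let $[x_-,x_+]$ be a known interval containing the kinks and let $s$ be the smoothness of $\theta$. Fix $0<\omega<(\tau_U-\tau_L)/6$ and put $\cT_r=[\tau_L+r\omega,\tau_U-r\omega]$. Split the subjects into two halves, with sets of observations $\cD_1$ and $\cD_2$.

\medskip
\textbf{Step 1.} Take an equally spaced grid on $\cT_1$, including its endpoints, with mesh $b\asymp n^{-1/2}\log^2n$. At each grid level, run linear quantile regressions of $Y$ on $W$ in $\cD_1$, separately for $X\le x_-$ and for $X\ge x_+$. Interpolate linearly in $\tau$ to get $\wt a_1$ and $\wt a_2$. Let $\wt a_{l0}$ and $\wt\beta_l$ be the intercept and the $X$-slope of $\wt a_l$, and let $\wt\gamma$ be the $Z$-slopes of $\wt a_1$. Complete the pilot estimator $\wt\theta$ by
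\[
\wt t=(\wt a_{10}-\wt a_{20})/(\wt\beta_2-\wt\beta_1),\qquad \wt\alpha=\wt a_{10}+\wt\beta_1\wt t .
\]
Let $\wt F_l(\cdot|w)$ be the inverse of $w^\top\wt a_l(\cdot)$ and $\bar F=(\wt F_1+\wt F_2)/2$. Put $\wt\sigma=\operatorname{sign}(\wt\beta_1-\wt\beta_2)$ and $\wt\ve=\min\{1,|\wt t(\tau_U-\omega)-\wt t(\tau_L+\omega)|\}$.

\medskip
\textbf{Step 2.} Given $y$, let $\wt\tau=\wt\alpha^{-1}(y)$. If $\wt\ve<n^{-1/4}$, return $\wh\kappa(y)=\wt t(\wt\tau)$. Otherwise set
\[
h_1=(n\wt\ve^{\,4})^{-1/3},\qquad h_2=(n\wt\ve^{\,3})^{-1/(s+1)},\qquad h=\omega\max(h_1,h_2),
\]
and put $J=\wt t([\wt\tau-h,\wt\tau+h])$ and $\wt G=\wt g\circ\wt t^{-1}$. If $h_1\ge h_2$, the candidate curves are the shifts $\wt G+u$, $u\in\mathbb R^{q+1}$. If $h_1<h_2$, they are the $\mathbb R^{q+1}$-valued polynomials of degree less than $s$. Let $\cG$ consist of the candidates within $1/\log n$ of $\wt G$ in the supremum norm $\|\cdot\|_J$ on $J$. Let $\wh G$ minimize over $\cG$, to within $1/n$,
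\begin{equation}\label{crit}
S_n(\Gamma)=\frac{\wt\sigma}{|\cD_2|}\sum_{(i,j)\in\cD_2}I(X_{ij}\in J)
\Big[I\{Y_{ij}\le\bar Z_{ij}^\top\Gamma(X_{ij})\}-\bar F\{\bar Z_{ij}^\top\Gamma(X_{ij})|W_{ij}\}\Big].
\end{equation}

\textbf{Step 3.} Let $\wh\kappa(y)$ be any $x\in J$ at which the first coordinate of $\wh G(x)$ equals $y$.

\medskip
The kink point at level $\tau_0$ is estimated by $\wh t(\tau_0)=\wh\kappa\{\wt\alpha(\tau_0)\}$. If a step is undefined, which has probability tending to zero, we return an arbitrary value. For $s\le2$ we always have $h_1\ge h_2$, so the procedure does not depend on $s$.

\subsection{Large sample properties}

Fix $s>3/2$ and $L>1$. Let $\|\cdot\|_s$ be the H\"older norm on $\cT$. It controls the derivatives up to order $\lceil s\rceil-1$ and the H\"older constant of exponent $s-\lceil s\rceil+1$ of the last one. Our conditions are as follows.
\begin{itemize}
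\item[(A1)] Subjects are independent, the $n_i$ are nonrandom with $1\le n_i\le L$, and all $(Y_{ij},W_{ij})$ have the same marginal law $P$, which satisfies \eqref{model}.
\item[(A2)] $|W|\le L$, and on $[x_-,x_+]$ the variable $X$ has a density between $1/L$ and $L$. The eigenvalues of $E\{WW^\top I(X\le x_-)\}$, $E\{WW^\top I(X\ge x_+)\}$ and $E(\bar Z\bar Z^\top|X=x)$, $x\in[x_-,x_+]$, are at least $1/L$.
\item[(A3)] $\|g\|_s,\|\beta_1\|_s,\|\beta_2\|_s\le L$. On $\cT$ we have $|\beta_1-\beta_2|\ge1/L$, $\alpha'\ge1/L$ and $x_-+1/L\le t\le x_+-1/L$.
\item[(A4)] For $\tau\in\cT$ and $w$ in the support of $W$, $\partial_\tau Q_1(\tau|w)\ge1/L$ if $x\le x_+$, and $\partial_\tau Q_2(\tau|w)\ge1/L$ if $x\ge x_-$.
\item[(A5)] $t(\tau)=t_*+\ve T(\tau)$ for a constant $t_*$ and a function $T$ with $\|T\|_s\le L$ and $|T'|\ge1/L$.
\end{itemize}
Condition (A1) leaves the dependence within a subject arbitrary. The bound on $\alpha'$ serves to index the kink curve by its height. Condition (A4) says that each family of planes is noncrossing wherever it could be active. In (A5), $\ve\in[0,1]$ is the speed of the kink. It may depend on $n$, and $\ve=0$ is the common kink model.

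Let $\cP_n(s,\ve)$ be the class of joint laws satisfying (A1)--(A5), for given $n_i$. Define $r_n(0)=n^{-1/2}$ and
\begin{equation}\label{rate}
r_n(\ve)=\min\big\{n^{-1/2},\ (n\ve)^{-2/3},\ \ve(n\ve^3)^{-s/(s+1)}\big\}.
\end{equation}

\begin{thm}\label{upper}
Let $\tau_0\in\cT_3$ and $y_0\in\alpha(\cT_3)$. Uniformly over $\ve\in[0,1]$ and over $\cP_n(s,\ve)$,
\[
\wh\kappa(y_0)-\kappa(y_0)=O_p\{r_n(\ve)\},\qquad
\wh t(\tau_0)-t(\tau_0)=O_p\{r_n(\ve)+\ve n^{-1/2}\}.
\]
\end{thm}

Neither rate can be improved, even if $\ve$ is known.

\begin{thm}\label{lower}
Fix $\tau_0\in\cT_3$ and $y_0\in\mathbb R$, and let $L$ be large enough. There is $c>0$ such that, for all $n$ and all $\ve\in[0,1]$,
\[
\inf_{\wh\xi}\sup\Pr\{|\wh\xi-\kappa(y_0)|\ge c\,r_n(\ve)\}\ge\tfrac14,\qquad
\inf_{\wh\xi}\sup\Pr[|\wh\xi-t(\tau_0)|\ge c\{r_n(\ve)+\ve n^{-1/2}\}]\ge\tfrac14 .
\]
The infima are over all estimators. The suprema are over $\cP_n(s,\ve)$, subject in the first case to $y_0\in\alpha(\cT_3)$.
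\end{thm}

For fixed $\ve>0$, the minimax rate for $\kappa(y_0)$ is thus $n^{-\max\{2/3,\,s/(s+1)\}}$, which approaches $n^{-1}$ for smooth coefficients. For every $s$, the root-$n$ rate is beaten if and only if $n\ve^4\to\infty$. When $3/2<s\le2$ the minimax rates are as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $\ve\le n^{-1/4}$ & $n^{-1/4}\le\ve\le n^{-1/10}$ & $n^{-1/10}\le\ve\le1$\\
\hline
$\kappa(y_0)$ & $n^{-1/2}$ & $(n\ve)^{-2/3}$ & $(n\ve)^{-2/3}$\\
$t(\tau_0)$ & $n^{-1/2}$ & $(n\ve)^{-2/3}$ & $\ve n^{-1/2}$\\
\hline
\end{tabular}
\end{center}
The term $\ve n^{-1/2}$ is the cost of learning which point of the curve belongs to level $\tau_0$. The risk for $t(\tau_0)$ is not monotone in $\ve$. It falls to $n^{-3/5}$ at $\ve=n^{-1/10}$, whereas a kink known to be common cannot be estimated faster than $n^{-1/2}$.

\section{Inference for Kink Point}
\subsection{A composite estimator at given levels}

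In this section $\ve>0$ is fixed. The kink curve is then known to within $o_p(n^{-1/2})$. Of the $q+4$ parameters at a level, only three remain uncertain to first order: the position along the curve and the two slopes. Let $e_1,e_2\in\mathbb R^{q+4}$ be the coordinate vectors of $\beta_1,\beta_2$, and define
\[
H_\tau=(\theta'(\tau),e_1,e_2),\qquad
m_\tau(w)=\Big(1,\ \frac{\{x-t(\tau)\}_-}{\partial_\tau Q_1(\tau|w)},\ \frac{\{x-t(\tau)\}_+}{\partial_\tau Q_2(\tau|w)}\Big)^\top ,
\]
where a fraction with zero numerator is zero.

Choose levels $\tau_1<\dots<\tau_K$ in the interior of $\cT$, and take $\omega$ so small that they lie in $\cT_3$. Let $H$ and $M(w)$ be block diagonal with blocks $H_{\tau_k}$ and $m_{\tau_k}(w)^\top$. Let $R$ have entries $\tau_k\wedge\tau_{k'}-\tau_k\tau_{k'}$, and put $B=E\{M(W)^\top R^{-1}M(W)\}$. Write $Q(w;\vartheta_k)$ for the right side of \eqref{model} with parameter $\vartheta_k$. For a stacked vector $\vartheta=(\vartheta_k)_{k\le K}$, let $\psi_{ij}(\vartheta)$ have entries $\tau_k-I\{Y_{ij}\le Q(W_{ij};\vartheta_k)\}$. The true value is $\vartheta^0=(\theta(\tau_k))_{k\le K}$.

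Run Steps 1--3 at each level $\tau_k$. Let $\bar\vartheta_k$ have components $\wh G\{\wh t(\tau_k)\}$, $\wt\beta_1(\tau_k)$, $\wt\beta_2(\tau_k)$ and $\wh t(\tau_k)$, so that it lies on the estimated curve. Form $\wt H$ and $\wt M_{ij}=\wt M(W_{ij})$ from the pilot and its right derivatives, and let $\wt B=n^{-1}\sum_{i,j}\wt M_{ij}^\top R^{-1}\wt M_{ij}$. The composite estimator is
\begin{equation}\label{onestep}
\check\vartheta=\bar\vartheta+\wt H\wt B^{-1}\,n^{-1}\sum_{i,j}\wt M_{ij}^\top R^{-1}\psi_{ij}(\bar\vartheta).
\end{equation}

\begin{thm}\label{clt}
Fix $\ve>0$ and let $\zeta_i=\sum_jM(W_{ij})^\top R^{-1}\psi_{ij}(\vartheta^0)$. Uniformly over $\cP_n(s,\ve)$,
\[
\sqrt n(\check\vartheta-\vartheta^0)=HB^{-1}n^{-1/2}\sum_{i=1}^N\zeta_i+o_p(1).
\]
If $P$ is fixed and $n^{-1}\sum_iE\zeta_i\zeta_i^\top\to\Omega$, the limit law is $N(0,HB^{-1}\Omega B^{-1}H^\top)$. For independent observations, $\Omega=B$.
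\end{thm}

The matrices $\wt H$, $\wt B$ and the plug-in version of $n^{-1}\sum_i\zeta_i\zeta_i^\top$ are consistent. Wald intervals therefore need no model for the correlation within subjects.

To see the size of the gain, take independent observations, $K=1$, $q=0$, slopes that do not depend on $\tau$, and $X$ uniform on an interval centered at $t(\tau)$. The single-level estimator is asymptotically equivalent to intersecting two separate linear fits. By \eqref{jump}, its asymptotic variance for $t(\tau)$ and that of \eqref{onestep} are, respectively,
\[
\frac{8\tau(1-\tau)(f_1^{-2}+f_2^{-2})}{(\beta_2-\beta_1)^2}
\qquad\text{and}\qquad
4\tau(1-\tau)t'(\tau)^2=\frac{4\tau(1-\tau)(f_1^{-1}-f_2^{-1})^2}{(\beta_2-\beta_1)^2}.
\]
The relative efficiency is $2(f_1^2+f_2^2)/(f_1-f_2)^2$. It always exceeds $2$, equals $122$ when $f_2=1.2f_1$, and is unbounded as $t'(\tau)\to0$.

\subsection{The efficiency bound}

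Let $v:\cT\to\mathbb R^3$ be absolutely continuous with square integrable derivative. Put $\phi_v(\tau,w)=m_\tau(w)^\top v(\tau)$ on $\cT$. Extend $\phi_v$ linearly to $[0,\tau_L]$ and $[\tau_U,1]$ so that it vanishes at $0$ and $1$. For an interior level $\tau_0$, define $\cI$ and the symmetric $3\times3$ matrix $V$ by
\begin{equation}\label{info}
\cI(v)=E\int_0^1\{\partial_\tau\phi_v(\tau,W)\}^2d\tau,\qquad
u^\top Vu=\sup_{v\ne0}\frac{\{u^\top v(\tau_0)\}^2}{\cI(v)} .
\end{equation}
An estimator of $\theta(\tau_0)$ is called regular at $P$ if its $\sqrt n$-scaled error has the same limit law under every sequence $P_{\eta/\sqrt n}$, where $\eta\mapsto P_\eta$ is a path in the model through $P$ that is differentiable in quadratic mean.

\begin{thm}\label{eff}
Consider i.i.d.\ observations from the model (A1)--(A5) with $s=2$ and fixed $\ve>0$. Suppose that $P$ satisfies these conditions, with a constant smaller than $L$, on an interval containing $\cT$ in its interior, and that $\theta$ is twice continuously differentiable there.

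(i) The limit law of every regular estimator of $\theta(\tau_0)$ has covariance at least $H_{\tau_0}VH_{\tau_0}^\top$. This matrix has rank three, and the bound for $t(\tau_0)$ is $t'(\tau_0)^2V_{11}$.

(ii) Take nested finite sets of interior levels that contain $\tau_0$ and whose union is dense in $\cT$. For the set with $K$ levels, the component of $\check\vartheta$ at $\tau_0$ is regular with asymptotic covariance $H_{\tau_0}V_KH_{\tau_0}^\top$, where $V_K$ is the corresponding block of $B^{-1}$. Moreover, $V_K\downarrow V$ as $K\to\infty$.
\end{thm}

\section{Discussion}

A common kink is not needed for pooling to help, and it is the case in which pooling helps least in rate. Wan (2020) suggested fusing neighboring levels into groups with different kinks. If $Q(\cdot|w)$ is continuous and the slopes differ, then $a_1$, $a_2$ and hence $t$ are continuous, so such groups can only approximate a moving kink. Our results describe what is attainable when the movement is used directly.

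The results have limits. They rely on \eqref{model} holding on an interval of levels, and they do not cover $s\le3/2$, turning points of $t$, or adaptation to an unknown $s>2$. The efficiency bound is proved only for independent observations. The normal approximation is for fixed $\ve$: when $s\le2$, its leading term dominates $r_n(\ve)$ only if $\ve\gg n^{-1/10}$. Very large efficiency ratios will therefore need very large samples, and we have not studied finite sample performance.

\appendix
\begin{center}{\large\bf APPENDIX}\end{center}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}

Constants $c,C$ and stochastic orders are uniform over $\ve$ and $\cP_n(s,\ve)$, except that in Sections A.3 and A.4 they may depend on the fixed $\ve$ and the levels. Let $\nu=\min(s,2)>3/2$, and let $\Pn$ be the empirical measure of the sample in use.

Call a class $\mathcal F$ with envelope $\Phi\le C$ of VC type if its $L_2(\mu)$ covering numbers at radius $\eta\|\Phi\|_{\mu,2}$ are at most $(C/\eta)^C$, for all probability measures $\mu$ and all $\eta<1$. For i.i.d.\ data,
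\begin{align}
E\sup_{f\in\mathcal F}|(\Pn-P)f|&\le C(P\Phi^2/n)^{1/2},\label{max1}\\
E\sup_{f\in\mathcal F}|(\Pn-P)f|&\le C\{(\delta\log n/n)^{1/2}+\log n/n\}\quad\text{if }\sup_{f\in\mathcal F}Pf^2\le\delta .\label{max2}
\end{align}
See van der Vaart and Wellner (1996, Theorem 2.14.1) and Chernozhukov et al.\ (2014, Corollary 5.1). Both bounds hold under (A1), because grouping by $j$ splits any sum into at most $L$ sums of i.i.d.\ terms. All classes used below are of VC type. They are built from indicators of half-spaces in a fixed number of features and from Lipschitz families of fixed dimension.

\subsection{Proof of Theorem \ref{upper}}

\begin{lem}\label{vshape}
Let $\ve>0$ and $\sigma=\operatorname{sign}(\beta_1-\beta_2)$. If $x\in t(\cT)$ and $y$ is interior to the ranges of both $Q_l(\cdot|w)$, then
\[
\sigma\{F-(F_1+F_2)/2\}(y|w)=\tfrac12|F_1-F_2|(y|w)\asymp\ve\,|y-\bar z^\top G(x)| .
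\]
\end{lem}

\begin{proof}
Since $Q_1-Q_2=(\beta_1-\beta_2)(x-t)$, we have $Q=\min(Q_1,Q_2)$ and $F=\max(F_1,F_2)$ if $\sigma=1$. Minimum and maximum are exchanged if $\sigma=-1$. This gives the equality. Let $u=F_1(y|w)$ and $\tau_x=t^{-1}(x)$. Both planes are bi-Lipschitz in $\tau$, and $Q_1(\tau_x|w)=\bar z^\top G(x)$. Hence
\[
|F_2(y|w)-u|\asymp|y-Q_2(u|w)|\asymp|x-t(u)|\asymp\ve|\tau_x-u|\asymp\ve|y-\bar z^\top G(x)|.\qedhere
\]
\end{proof}

\begin{lem}\label{pilot}
Let $\Delta$ be $\wt a_1-a_1$, $\wt a_2-a_2$ or $\wt\theta-\theta$. For nonrandom $\tau_0\in\cT_1$ and $h_0\ge n^{-1/3}$, with suprema over $\tau\in\cT_1$ and one-sided derivatives at grid points,
\begin{gather*}
\sup|\Delta|=O_p(n^{-1/2}),\qquad \sup|\Delta'|=O_p\{n^{-1/4}(\log n)^{-1/2}\},\\
\sup_{|\tau-\tau_0|\le h_0}|\Delta(\tau)-\Delta(\tau_0)|=O_p\{(h_0/n)^{1/2}\}.
\end{gather*}
\end{lem}

\begin{proof}
We treat $a=a_1$, the case of $a_2$ being the same. Let $I_1=I(X\le x_-)$, and let $\wh a(\tau)$ be a regression quantile at level $\tau\in\cT_1$. Put
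\[
\Psi_n(a,\tau)=\Pn WI_1\{\tau-I(Y\le W^\top a)\},\quad \Psi=E\Psi_n,\quad
\Lambda(\tau)=E\{WW^\top I_1/\partial_\tau Q_1(\tau|W)\}.
\]
The eigenvalues of $\Lambda$ lie in $[c,C]$, and $\Lambda$ is H\"older of exponent $1/2$. On $\{X\le x_-\}$ only the first plane is active, so the density is H\"older of exponent $\nu-1$ on its range. Thus $\Psi(a(\tau)+u,\tau)=-\Lambda(\tau)u+O(|u|^\nu)$ for small $u$.

By \eqref{max1}, $\sup|\Psi_n-\Psi|=O_p(n^{-1/2})$. For large $A$, with probability close to one, $u^\top\Psi_n(a(\tau)+u,\tau)<0$ for all $\tau$ and all $|u|=An^{-1/2}$. Since $-\Psi_n$ is a subgradient of the convex objective, $\sup|\wh a-a|=O_p(n^{-1/2})$.

Optimality gives $|\Psi_n(\wh a,\tau)|\le L\,\Pn I_1I(Y=W^\top\wh a)$. Hyperplanes near the true ones are null sets, so this is $O_p(\log n/n)$ by \eqref{max2} with $\delta=0$. Now apply \eqref{max2}, with $\delta=CAn^{-1/2}$, to the increment of $\Psi_n-\Psi$ between $a$ and $\wh a$. Uniformly in $\tau$,
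\begin{equation}\label{bahadur}
\wh a(\tau)-a(\tau)=\Lambda(\tau)^{-1}\Psi_n(a(\tau),\tau)+O_p\{n^{-3/4}(\log n)^{1/2}\}.
\end{equation}

The summands of $\Psi_n(a(\tau),\tau)-\Psi_n(a(\tau'),\tau')$ have mean zero and second moment at most $C|\tau-\tau'|$. By \eqref{max2}, the increments of the leading term of \eqref{bahadur} between adjacent grid points are uniformly $O_p\{(b\log n/n)^{1/2}\}$. Interpolating $a$ changes it by $O(b^\nu)=o(n^{-3/4})$ and its derivative by $O(b^{\nu-1})$. This gives the first bound, and division by $b$ gives the second.

The increments from $\tau_0$ over $|\tau-\tau_0|\le2h_0$ have an envelope with second moment at most $Ch_0$. The third bound follows from \eqref{max1}, because the remainder in \eqref{bahadur} is $o_p(n^{-2/3})$ and $b\le h_0$ for large $n$.

Finally, $\theta$ and $\wt\theta$ are the images of $(a_1,a_2)$ and $(\wt a_1,\wt a_2)$ under one map, which is smooth where the slopes differ. Taylor expansion and the chain rule transfer the three bounds to $\wt\theta-\theta$.
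\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
For the target $\kappa(y_0)$, put $\tau_0=\alpha^{-1}(y_0)$ and $y=y_0$. For the target $t(\tau_0)$, put $y=\wt\alpha(\tau_0)$. Condition on $\cD_1$, within an event of probability arbitrarily close to one on which the bounds of Lemma \ref{pilot} hold with fixed constants. When $\ve>0$, use $h_0=C_0(n\ve^4)^{-1/3}$ with $C_0$ large. Constants may now depend on this event, and $n$ is large. Then $\wt\sigma=\sigma$, $\wt\alpha'\ge c$ and $|\wt\tau-\tau_0|\le Cn^{-1/2}$.

If $\wt\ve<n^{-1/4}$, then $\ve\le Cn^{-1/4}$ and $r_n(\ve)\asymp n^{-1/2}$, so the pilot has the required accuracy. Suppose from now on that $\wt\ve\ge n^{-1/4}$. Then $\wt\ve\asymp\ve$, with constants not depending on the event, and $\wt t'=t'+o(\ve)$. Hence $\wt t$ is strictly monotone and $|J|\asymp\ve h$. Put $\delta_n=1/(\ve\sqrt n)$ and $D_n=r_n(\ve)/\ve$. From the definitions,
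\begin{equation}\label{scales}
D_n\asymp(n\ve^3h)^{-1},\qquad D_n\le\delta_n\le Cn^{-1/6}h,\qquad
D_n\asymp\begin{cases}\delta_nh^{1/2},&h_1\ge h_2,\\ h^s,&h_1<h_2.\end{cases}
\end{equation}
As $h\le\omega$, we also have $t^{-1}(J)\subset\cT_{3/2}$.

\smallskip
\emph{(a) Some $\Gamma^*\in\cG$ satisfies $\|\Gamma^*-G\|_J\le CD_n$.}
We have $G(x)=G_0\{(x-t_*)/\ve\}$, where $G_0=g\circ T^{-1}$ has H\"older norm of order $s$ at most $C$. Write $\Delta_g=\wt g-g$ and $\Delta_t=\wt t-t$. At $x=\wt t(\tau)$ we have $G(x)=G_0\{T(\tau)+\Delta_t(\tau)/\ve\}$, so
\begin{equation}\label{shape}
\wt G(x)-G(x)=\Delta_g(\tau)-G_0'\{T(\tau)\}\Delta_t(\tau)/\ve+O(\delta_n^{3/2}).
\end{equation}
In particular, $\|\wt G-G\|_J\le C\delta_n$.

If $h_1\ge h_2$, the window lies within $h_0$ of $\tau_0$. Lemma \ref{pilot}, the $1/2$-H\"older continuity of $G_0'$ and $\delta_n\le h$ show that \eqref{shape} oscillates by at most $C\delta_nh^{1/2}$ on $J$. A shift of $\wt G$ is therefore within $CD_n$ of $G$. If $h_1<h_2$, a Taylor polynomial of $G$ is within $Ch^s\le CD_n$. In both cases the approximation is within $C\delta_n<1/\log n$ of $\wt G$, so it belongs to $\cG$.

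\smallskip
\emph{(b) The mean criterion grows linearly.}
Let $x\in J$ and let $y'$ be within $C/\log n$ of $\bar z^\top G(x)$. Then $F_l$ and $\wt F_l$ are defined at $y'$, and $|\wt F_l-F_l|\le Cn^{-1/2}$ there. Their derivatives are $1/\{w^\top a_l'(F_l)\}$ and $1/\{w^\top\wt a_l'(\wt F_l)\}$. By Lemma \ref{pilot},
\[
|\partial_y(\wt F_l-F_l)|\le Cn^{-1/4}(\log n)^{-1/2}+Cn^{-(\nu-1)/2}=o(\ve).
\]
Lemma \ref{vshape} now gives
\[
\sigma(F-\bar F)(y'|w)-\sigma(F-\bar F)\{\bar z^\top G(x)|w\}\asymp\ve|y'-\bar z^\top G(x)|.
\]
Let $S$ be the conditional mean of $S_n$. By (A2), $E(|\bar Z^\top u|\mid X=x)\asymp|u|$, and so
\[
S(\Gamma)-S(G)\asymp\ve\int_J|\Gamma-G|\,dx,\qquad\Gamma\in\cG .
\]
Each $\Gamma-\Gamma^*$ is a polynomial of bounded degree, so $\int_J|\Gamma-\Gamma^*|\,dx\ge c|J|\,\|\Gamma-\Gamma^*\|_J$. With (a), this yields
\begin{equation}\label{drift}
S(\Gamma)-S(\Gamma^*)\ge c\,\ve^2h\,(\|\Gamma-\Gamma^*\|_J-CD_n).
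\end{equation}

\smallskip
\emph{(c) Fluctuations.}
For $\Gamma\in\cG$ with $\|\Gamma-\Gamma^*\|_J\le d\le4/\log n$, the summands of $S_n(\Gamma)-S_n(\Gamma^*)$ have the envelope
\[
I(X\in J)\big[I\{|Y-\bar Z^\top\Gamma^*(X)|\le Ld\}+Cd\big],
\]
whose second moment is at most $C\ve hd$. By \eqref{max1}, the expected supremum of $|(S_n-S)(\Gamma)-(S_n-S)(\Gamma^*)|$ over these $\Gamma$ is at most $C(\ve hd/n)^{1/2}$.

Note that $1/n\le C\ve^2hD_n$. If $d/2<\|\wh G-\Gamma^*\|_J\le d$ with $d\ge AD_n$ and $A$ large, then \eqref{drift} forces this supremum to exceed $c\ve^2hd$. Markov's inequality over the shells $d=2^kAD_n$ gives
\[
\Pr(\|\wh G-\Gamma^*\|_J>AD_n\mid\cD_1)\le C\sum_{k\ge1}(2^kA\,n\ve^3hD_n)^{-1/2}\le CA^{-1/2}.
\]
Therefore
\begin{equation}\label{curve}
\|\wh G-G\|_J=O_p\{r_n(\ve)/\ve\}.
\end{equation}

\smallskip
\emph{(d) Inversion.}
At the endpoints of $J$, the first coordinate of $\wt G$ equals $\wt\alpha(\wt\tau\pm h)$. These values lie on opposite sides of $y$, at distance at least $ch$. Since $\wh G$ is continuous and $\|\wh G-\wt G\|_J=O_p(\delta_n)=o_p(h)$, Step 3 has a solution $\wh x$ with probability tending to one. By \eqref{curve}, $\alpha\{t^{-1}(\wh x)\}-y=O_p(D_n)$. The function $\kappa$ is $C\ve$-Lipschitz, so $\wh x-\kappa(y)=O_p\{r_n(\ve)\}$. This is the first claim. The second follows because $|\kappa\{\wt\alpha(\tau_0)\}-t(\tau_0)|\le C\ve n^{-1/2}$.
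\end{proof}

\subsection{Proof of Theorem \ref{lower}}

Suppose that two laws for one observation have $\chi^2$ divergence at most $1/(2n)$ and targets $d$ apart. By Pinsker's inequality their $n$-fold products are within $1/2$ in total variation. Any estimator then errs by at least $d/2$, with probability at least $1/4$, under one of them. We construct such pairs.

Let $X$ be uniform on $[x_--1,x_++1]$, and let $Z$ be uniform on $[-1,1]^q$ and independent of $(X,Y)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $\cT$ and has compact support in $(0,1)$. For $h\le1$, the function $\chi_h(\tau)=\chi\{\tau_0+(\tau-\tau_0)/h\}$ is supported in a closed interval $A_h\subset(0,1)$ of length at most $h$. With $c_1=\min(1,x_+-x_-)/4$, define for $\tau\in(0,1)$
\begin{gather*}
t^0(\tau)=(x_-+x_+)/2+c_1\ve(\tau-\tau_0),\qquad t^1=t^0+d\chi_h,\\
Q^j(\tau|w)=y_0+\tau-\tau_0+\{x-t^j(\tau)\}_+,\qquad j=0,1 .
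\end{gather*}
Take $d=c_2r_n(\ve)$ with $c_2$ small. If $\ve\le n^{-1/4}$, let $h=1$. Otherwise let $h=\max\{(n\ve^4)^{-1/3},(n\ve^3)^{-1/(s+1)}\}$, so that $r_n=(n\ve^2h)^{-1}\le\ve h^s$. In both cases
\begin{equation}\label{budget}
nr_n^2\le h,\qquad n\ve^2hr_n\le1,\qquad r_n\le h .
\end{equation}
Hence $|(t^j)'|\le1/2$ and $\partial_\tau Q^j\in[1/2,3/2]$. In the first case $t^1-t^0$ is constant on $\cT$. In the second, $\|(d/\ve)\chi_h\|_s\le Cc_2$. Both laws therefore satisfy (A1)--(A5) for large $L$. Under each of them $\kappa(y_0)=t(\tau_0)$, and the two values differ by $d$.

The conditional densities $p^0,p^1$ have the same support. With $u^j=F^j(y|w)$,
\[
1/p^j(y|w)=1-(t^j)'(u^j)\,I\{x>t^j(u^j)\}.
\]
They agree unless $u^0\in A_h$. Also $|u^1-u^0|\le2d$, and so $|t^1(u^1)-t^0(u^0)|\le2d$. It follows that
\[
|p^1/p^0-1|\le C\,I(u^0\in A_h)\big[d/h+\ve I\{|x-t^0(u^0)|\le2d\}\big].
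\]
Under the first law, $u^0$ is uniform and independent of $X$. The $\chi^2$ divergence is thus at most $C(d^2/h+\ve^2hd)\le Cc_2/n$, by \eqref{budget}. For small $c_2$ this proves the lower bound $r_n(\ve)$ for both targets.

Next let $Q^2(\tau|w)=Q^0\{\tau+c_2n^{-1/2}\chi(\tau)|w\}$. This law also satisfies (A1)--(A5). Its likelihood ratio to the first law is uniformly $1+O(c_2n^{-1/2})$, and it changes $t(\tau_0)$ by $c_1c_2\ve n^{-1/2}$. The larger of the two lower bounds is at least half their sum. \qed

\subsection{Proof of Theorem \ref{clt}}

We first show that, uniformly in $\tau\in\cT$,
\begin{equation}\label{pd}
E\{m_\tau(W)^\top u\}^2\ge c|u|^2,\qquad u=(u_0,u_1,u_2)^\top .
\end{equation}
Let $|u|=1$ and let $c_0$ be small. If $|u_0|\ge c_0$, then $|m_\tau^\top u|\ge c_0/2$ for $X$ in an interval of fixed length around $t(\tau)$. Otherwise $|u_1|$ or $|u_2|$ exceeds $1/2$, and $|m_\tau^\top u|\ge c$ on $\{X\le x_-\}$ or on $\{X\ge x_+\}$. Each of these events has probability at least $c$. This proves \eqref{pd}, so $B^{-1}$ is bounded.

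Let $\tau_k^*=t^{-1}\{\wh t(\tau_k)\}$ and
\[
v_k=\big(\tau_k^*-\tau_k,\ \wt\beta_1(\tau_k)-\beta_1(\tau_k^*),\ \wt\beta_2(\tau_k)-\beta_2(\tau_k^*)\big)^\top=O_p(n^{-1/2}).
\]
The $t$-component of $\bar\vartheta_k$ is $t(\tau_k^*)$. By \eqref{curve}, its $g$-component is $g(\tau_k^*)+O_p(n^{-2/3})$. Stacking the $v_k$ into $v$ gives
\begin{equation}\label{oncurve}
\bar\vartheta-\vartheta^0=Hv+o_p(n^{-1/2}).
\end{equation}
Lemma \ref{pilot} gives $|\wt H-H|+\sup_w|\wt M(w)-M(w)|=O_p(n^{-1/4})$, and hence $\wt B=B+o_p(1)$. The function $\wt M^\top R^{-1}\psi(\bar\vartheta)-M^\top R^{-1}\psi(\vartheta^0)$ lies in a fixed class of VC type with probability tending to one. Its second moment under $P$ is $O_p(n^{-1/2})$. By \eqref{max2},
\begin{equation}\label{equi}
\Pn\wt M^\top R^{-1}\psi(\bar\vartheta)=\Pn M^\top R^{-1}\psi(\vartheta^0)+P\wt M^\top R^{-1}\psi(\bar\vartheta)+o_p(n^{-1/2}).
\end{equation}

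Let $\dot Q(w)$ be the gradient of $Q(w;\cdot)$ at $\theta(\tau_k)$. For $x\ne t(\tau_k)$, the chain rule gives $\dot Q(w)^\top H_{\tau_k}=\partial_\tau Q(\tau_k|w)\,m_{\tau_k}(w)^\top$. Consider $w$ with $|x-t(\tau_k)|>n^{-1/2}\log n$. With probability tending to one, for all such $w$, $Q(w;\cdot)$ is smooth between $\theta(\tau_k)$ and $\bar\vartheta_k$, and the density has no jump between the two corresponding heights. By \eqref{oncurve}, uniformly over these $w$,
\[
\tau_k-F\{Q(w;\bar\vartheta_k)|w\}=-m_{\tau_k}(w)^\top v_k+o_p(n^{-1/2}).
\]
The remaining $w$ have probability $o(1)$, and for them both sides are uniformly $O_p(n^{-1/2})$. Thus the second term on the right of \eqref{equi} is $-Bv+o_p(n^{-1/2})$. Substitution in \eqref{onestep} cancels $Hv$ and gives the expansion.

The $\zeta_i$ are independent, centered and bounded, so the Lindeberg theorem gives the limit law. Since $\operatorname{Var}\{\psi(\vartheta^0)|W\}=R$, independence gives $\Omega=B$. By \eqref{max1}, the estimated scores converge to the true ones in empirical mean square. The plug-in estimator of $\Omega$ is therefore consistent. \qed

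\subsection{Proof of Theorem \ref{eff}}

Here $m_\tau(w)$ is bounded and Lipschitz in $\tau$, uniformly in $w$. Hence $\cI$ is continuous in the Sobolev norm $(\int_{\cT}|v|^2+|v'|^2)^{1/2}$, and the supremum in \eqref{info} may be taken over smooth $v$. By the Cauchy--Schwarz inequality and \eqref{pd}, $\cI(v)\ge c|v(\tau)|^2$ for every $\tau\in\cT$, so $V$ is finite. Taking $v\equiv u$ shows that $V$ is positive definite. As $t'\ne0$, the matrix $H_{\tau_0}$ has rank three, and its row for $t$ is $(t'(\tau_0),0,0)$.

\smallskip
(i) Fix a smooth $v=(v_0,v_1,v_2)^\top$ on a neighborhood of $\cT$, and put
\[
\theta_\eta(\tau)=\theta\{\tau+\eta v_0(\tau)\}+\eta v_1(\tau)e_1+\eta v_2(\tau)e_2 .
\]
For small $\eta$, the function $Q\{w;\theta_\eta(\tau)\}$ is increasing in $\tau$ near $\cT$. Call its inverse $F_\eta(\cdot|w)$. Fix a small $\delta>0$, and let $y_-=Q(\tau_L-\delta|w)$ and $y_+=Q(\tau_U+\delta|w)$. Define $P_\eta$ by keeping the law of $W$ and using the conditional distribution function $F_\eta$ on $[y_-,y_+]$. Below and above this interval, rescale the original conditional law to have masses $F_\eta(y_-|w)$ and $1-F_\eta(y_+|w)$. For small $\eta$, the law $P_\eta$ is in the model and has parameter $\theta_\eta$.

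The null set of points $(y,w)$ with $x=t(\tau)$ and $y=\bar z^\top g(\tau)$ for some $\tau$ does not move with $\eta$, since the kink curve is only reparametrized. By continuity in $\eta$, the plane active at any point off this set does not depend on $\eta$. The likelihood ratio is therefore continuously differentiable in $\eta$ almost everywhere, with bounded derivative. By dominated convergence the path is differentiable in quadratic mean.

At $\eta=0$ and $y=Q(\tau|w)$ we have $\partial_\eta F_\eta(y|w)=-m_\tau(w)^\top v(\tau)$. So the score at level $\tau$ is $-\partial_\tau\phi_v(\tau,w)$, where $\phi_v$ is defined from $[\tau_L-\delta,\tau_U+\delta]$ in place of $\cT$. This includes the two tails, where the score is constant in $y$. The Fisher information $\cI^\delta(v)$ tends to $\cI(v)$ as $\delta\to0$.

The derivative of $\theta_\eta(\tau_0)$ at zero is $H_{\tau_0}v(\tau_0)$. By the convolution theorem (van der Vaart, 1998, Theorem 8.8), the limit law of a regular estimator of $\lambda^\top\theta(\tau_0)$ has a normal convolution factor of variance $\{\lambda^\top H_{\tau_0}v(\tau_0)\}^2/\cI^\delta(v)$. Let $\delta\to0$ and take the supremum over $v$.

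\smallskip
(ii) The expansion in Theorem \ref{clt} is uniform over the model. Along a local sequence of laws, Lemma \ref{pilot} and contiguity show that $\theta$ and $\theta'$ converge at the chosen levels. The law of $W$ converges in total variation. Hence $H$ and $B$ converge, and $\check\vartheta$ is regular with covariance $HB^{-1}H^\top$.

Add $0$ and $1$ to the $K$ levels. Summing over consecutive points $\tau<\tau'$ of this partition, put
\[
\cI_K(v)=E\sum\frac{\{\phi_v(\tau',W)-\phi_v(\tau,W)\}^2}{\tau'-\tau}.
\]
The tridiagonal form of $R^{-1}$ shows that $\cI_K(v)$ is the quadratic form of $B$ at $(v(\tau_k))_{k\le K}$. Consequently,
\[
u^\top V_Ku=\sup_v\{u^\top v(\tau_0)\}^2/\cI_K(v).
\]
The difference quotients are averages of $\partial_\tau\phi_v$, which is constant in $\tau$ on $[0,\tau_L]$ and on $[\tau_U,1]$. Jensen's inequality and martingale convergence give $\cI_K(v)\uparrow\cI(v)$. Thus $V_K$ decreases and $V_K\ge V$.

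For the converse, fix $u\ne0$. Choose $v_K$ with $u^\top v_K(\tau_0)=1$ and $\cI_K(v_K)=1/(u^\top V_Ku)\le1/(u^\top Vu)$. Take $v_K$ linear between levels and constant beyond the extreme ones. By the Cauchy--Schwarz inequality and \eqref{pd}, the $v_K$ are uniformly bounded. For consecutive levels, \eqref{pd} and the Lipschitz property of $m_\tau$ give, with $C$ independent of $K$,
\[
|v_K(\tau')-v_K(\tau)|^2\le CE\{\phi_{v_K}(\tau',W)-\phi_{v_K}(\tau,W)\}^2+C(\tau'-\tau)^2 .
\]
So $\int|v_K'|^2$ is bounded, and a subsequence converges uniformly to some $v$ with square integrable derivative and $u^\top v(\tau_0)=1$. For each fixed $K'$, along this subsequence,
\[
\cI_{K'}(v)=\lim_K\cI_{K'}(v_K)\le\lim_K\cI_K(v_K)=\lim_K 1/(u^\top V_Ku).
\]
Letting $K'\to\infty$ gives $u^\top Vu\ge1/\cI(v)\ge\lim_Ku^\top V_Ku$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

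Chen, K., Lin, Y., Wang, Z. and Ying, Z. (2017). Nearly semiparametric efficient estimation of quantile regression. arXiv:1705.09599.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. \emph{Annals of Statistics}, 42, 1564--1597.

Chernozhukov, V. and Hong, H. (2004). Likelihood estimation and inference in a class of nonregular econometric models. \emph{Econometrica}, 72, 1445--1480.

Egger, P. H. and Wang, Y. (2025). Estimating export-productivity cutoff contours with profit data: a novel threshold estimation approach. arXiv:2502.03406.

Hansen, B. E. (2017). Regression kink with an unknown threshold. \emph{Journal of Business \& Economic Statistics}, 35, 228--240.

Korostelev, A. P. and Tsybakov, A. B. (1993). \emph{Minimax Theory of Image Reconstruction}. Springer.

Li, C., Dowling, N. M. and Chappell, R. (2015). Quantile regression with a change-point model for longitudinal data: an application to the study of cognitive changes in preclinical Alzheimer's disease. \emph{Biometrics}, 71, 625--635.

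Li, C., Wei, Y., Chappell, R. and He, X. (2011). Bent line quantile regression with application to an allometric study of land mammals' speed and mass. \emph{Biometrics}, 67, 242--249.

Newey, W. K. and Powell, J. L. (1990). Efficient estimation of linear and type I censored regression models under conditional quantile restrictions. \emph{Econometric Theory}, 6, 295--317.

Oka, T. and Qu, Z. (2011). Estimating structural changes in regression quantiles. \emph{Journal of Econometrics}, 162, 248--267.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Wan, C. (2020). Composite estimation for quantile regression kink models with longitudinal data. arXiv:2009.02305.

Wan, C., Zhong, W., Zhang, W. and Zou, C. (2023). Multikink quantile regression for longitudinal data with application to progesterone data analysis. \emph{Biometrics}, 79, 747--760.

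Yu, P. (2013). Integrated quantile threshold regression and distributional threshold effects. Working paper, University of Auckland.

Zhang, L., Wang, H. J. and Zhu, Z. (2017). Composite change point estimation for bent line quantile regression. \emph{Annals of the Institute of Statistical Mathematics}, 69, 145--168.

Zhong, W., Wan, C. and Zhang, W. (2022). Estimation and inference for multi-kink quantile regression. \emph{Journal of Business \& Economic Statistics}, 40, 1123--1139.

\endgroup
\end{document}
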